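\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Stochastic and Adversarial Fast Rates in Linear Prediction:\\ How Much Is Independence Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small regret in online linear prediction can come from the geometry of the problem or from the independence of the data. We determine, up to logarithmic factors, how much the second can add to the first. For arbitrary compact constraint and loss sets in $\R^d$, the adversarial minimax regret is at most $\tilde O(d)$ times the stochastic one. This is tight: there is a game in which follow the leader has polylogarithmic regret on every i.i.d.\ source, while an adversary forces regret $\Omega(d/\log d)$ on every algorithm. We then consider losses from the unit ball of a norm whose averages stay away from zero, the setting in which curved constraint sets give fast rates. Here the largest possible factor is $\tilde\Theta(d^{1/3})$. The upper bound holds for every norm and every constraint set. The lower bound is attained by a small perturbation of the Euclidean ball.
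\end{abstract}

\section{Introduction}
A learner who knows that its data are independent and identically distributed (i.i.d.) can hope to do better than one who must be ready for every sequence. In classification the difference is dramatic, since thresholds can be learned from a sample but not online \citep{Lit88}. For linear prediction over a convex set, experience suggests otherwise. On the simplex and the Euclidean ball, for example, the best adversarial algorithms are matched by lower bounds that use only i.i.d.\ data.

The same pattern appears for fast rates. \citet{HLGS17} asked which regularities allow follow the leader (FTL) to have small regret with linear losses. They proved a logarithmic bound for strongly convex constraint sets under a \emph{growth condition}, which requires the average loss vectors to stay away from zero. Their upper bound holds for individual sequences, and their matching lower bound uses i.i.d.\ losses with an unknown mean. In that problem geometry explains the fast rate completely, and independence adds nothing.

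This paper asks how far the pattern extends. If the geometry of a $d$-dimensional problem permits small regret on all i.i.d.\ data, how small is the regret against an adversary? We find the largest ratio between the two minimax regrets in two settings. The answers are tight up to factors polylogarithmic in the horizon $n$, for every $n\ge d^2$.

For arbitrary loss sets the ratio is $d$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In the extremal game, FTL has regret polylogarithmic in $d$ and $n$ under every distribution, but every algorithm can be forced to suffer linear regret for $\Omega(d/\log d)$ rounds. Thus a stochastic fast rate that is almost free of the dimension need not have any adversarial counterpart of this kind.

When the losses range over the unit ball of a norm and satisfy the growth condition, the ratio is $d^{1/3}$ (Theorems~\ref{thm:growthupper} and~\ref{thm:growthlower}). We make no assumption on the constraint set. Instead we show that small stochastic regret forces the set to be curved at the scale of the sampling noise, and we exploit this curvature by restarting a learner on a cap around the leader.

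Curved constraint sets were also studied by \citet{FJ14}, in general norms by \citet{Mol20}, and under uniform convexity by \citet{KDP21} and \citet{TI24}. These works derive regret bounds from curvature assumptions. The comparison of i.i.d.\ and adversarial play through the support function goes back to \citet{AABR09}. Without a growth condition, adversarial regret on symmetric sets is governed by martingale type \citep{Pis75,SST11,GSJ24}, which in infinite dimension differs from its independent counterpart \citep{Jam78}. That theory concerns rates of order $\sqrt n$ and above. For fast rates, \citet{EGMRW15} relate stochastic conditions to mixability, and \citet{KGE16} obtain stochastic fast rates from adversarial bounds. \citet{FRSS22} compare stochastic and adversarial decision making for convex model classes, with a gap depending on the logarithm of the number of decisions. Theorem~\ref{thm:upper} is close in spirit to these results and is the least surprising of our four bounds. We know of no earlier result that identifies either exponent.

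\section{Preliminaries, stochastic and adversarial regret}
Let $\cW\subset\R^d$ be non-empty, compact and convex, let $\cF\subset\R^d$ be non-empty and compact, and let $n\ge2$. To save minus signs we use gains, which are negative losses. In round $t$ the learner predicts $w_t\in\cW$, observes $f_t\in\cF$ and gains $\ip{w_t,f_t}$. With $X_t=f_1+\dots+f_t$ and the support function $\Phi(x)=\max_{w\in\cW}\ip{w,x}$, the regret is
\[
R_n=\Phi(X_n)-\sum_{t=1}^n\ip{w_t,f_t}.
\]
A \emph{leader} after round $t$ is a maximizer of $\ip{w,X_t}$, and FTL predicts any leader. Since gains are linear, it is enough to consider deterministic strategies. The adversarial and stochastic minimax regrets are
\[
V_n=\inf_{\text{strategy}}\ \sup_{f_1,\dots,f_n\in\cF}R_n,
\qquad
S_n=\inf_{\text{strategy}}\ \sup_P\E R_n,
\]
where in $S_n$ the gains are i.i.d.\ from a distribution $P$ on $\cF$.

When $\cF$ is the unit ball of a norm $\|\cdot\|$, we define $V_n(L)$ by allowing only sequences with $\|X_t\|\ge Lt$ for all $t\le n$. We define $S_n(L)$ by allowing only distributions whose mean has norm at least $L$.

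Throughout, $\lesssim$ and $O(\cdot)$ hide universal constants, $|x|$ is the Euclidean norm of a vector $x$, and $\eps_1,\eps_2,\dots$ are independent uniform signs. We often use Khintchine's inequality $\E|\eps_1+\dots+\eps_j|\ge\sqrt{j/2}$. Entropy and mutual information are denoted by $\Ent$ and $\mathrm I$.

\subsection{Support functions and i.i.d.\ data}
If the gains are i.i.d.\ with mean $\mu$, every strategy satisfies
\begin{equation}\label{eq:split}
\E R_n=\bigl(\E\Phi(X_n)-n\Phi(\mu)\bigr)+\sum_{t=1}^n\E\bigl[\Phi(\mu)-\ip{w_t,\mu}\bigr].
\end{equation}
All $n+1$ terms are nonnegative, so a bound on the stochastic regret bounds each of them. In the other direction we use the following standard estimate.

\begin{prop}\label{prop:ftl}
Let $w^*$ maximize $\ip{w,\mu}$, let $\Lambda\ge1$, and put $\psi_t=\E\max_{w\in\cW}\ip{w-w^*,X_t/t-\mu/\Lambda}$. Then FTL satisfies
\[
\E R_n\le\ip{w^*-w_1,\mu}+\Lambda\sum_{t<n}\psi_t+n\psi_n .
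\]
\end{prop}
\begin{proof}
Since $\ip{w_{t+1}-w^*,X_t}\ge0$, we have $\E\ip{w^*-w_{t+1},\mu}\le\Lambda\psi_t$. Since $\ip{w^*-w,\mu}\ge0$ for all $w$, the first term of \eqref{eq:split} is at most $n\psi_n$.
\end{proof}

\section{Arbitrary gain sets}
\subsection{An upper bound for every game}
Our first bound involves neither the size nor the shape of $\cW$ and $\cF$. In fixed dimension, it shows that stochastic and adversarial regret always agree up to logarithms.

\begin{thm}\label{thm:upper}
For all $\cW,\cF\subset\R^d$, we have $V_n\lesssim(d+\log n)\log(n)\,S_n$.
\end{thm}
\begin{proof}
Rounding the gains to a fine finite subset of $\cF$ changes $V_n$ arbitrarily little and does not increase $S_n$, so assume that $\cF$ is finite. Fix $s>S_n$ and a strategy whose expected regret is at most $s$ under every $P$. Translate $\cW$ so that its first prediction is $0$. Write $\Phi(P)$ for the value of $\Phi$ at the mean of $P$. By \eqref{eq:split}, for every $P$,
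\begin{equation}\label{eq:hyp}
0\le\Phi(P)\le s,\qquad \E\Phi(X_n/n)\le\Phi(P)+s/n .
\end{equation}
If $q\le n^{-2}$, then with probability at least $1-1/n$ all $n$ draws from a mixture $(1-q)Q+qQ'$ come from the component $Q$. Hence \eqref{eq:hyp} and Jensen's inequality give
\begin{equation}\label{eq:contam}
\Phi\bigl((1-q)Q+qQ'\bigr)\ge(1-1/n)\Phi(Q)-s/n\ge\Phi(Q)-2s/n .
\end{equation}
The main consequence of \eqref{eq:hyp} is the next lemma, proved in the appendix.

\begin{lemma}\label{lem:info}
There is a universal constant $C$ such that every finitely supported random pair $(w,f)\in\cW\times\cF$ satisfies
$\E\ip{w,f}\le\Phi(\E f)+Cs\bigl(\mathrm I(w;f)+\log^2(n)/n\bigr)$.
\end{lemma}

We first reduce to finitely many comparators. Let $Q$ be the empirical distribution of $f_1,\dots,f_n$ and let $q=n^{-2}$. By \eqref{eq:contam} and the minimax theorem, some $w\in\cW$ satisfies
\[
(1-q)\ip{w,X_n/n}+q\ip{w,f}\ge\Phi(Q)-2s/n\qquad\text{for all }f\in\cF .
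\]
Averaging over $f\sim Q$ gives $\ip{w,X_n}\ge\Phi(X_n)-2s$. The first term on the left is at most $\Phi(Q)$, so also $-2sn\le\ip{w,f}\le s$ for all $f$. Thus $w$ lies in the ball of radius $2sn$ of the seminorm $\max_{f\in\cF}|\ip{\cdot,f}|$. The part of $\cW$ in this ball has an $(s/n)$-net $\cW_0$ with at most $(5n^2)^d$ points. Competing with $\cW_0$ in place of $\cW$ costs at most $3s$.

Now we use the aggregating algorithm \citep{Vov98}. Let $\eta=1/(Cs)$ and let $\pi$ be a distribution on $\cW_0$. Draw $f\sim P$, and then draw $w$ with probability proportional to $\pi(w)e^{\eta\ip{w,f}}$. The expected relative entropy of this conditional law from $\pi$ is at least $\mathrm I(w;f)$. Therefore
\[
\E\log\sum_{w'}\pi(w')e^{\eta\ip{w',f}}\le\eta\,\E\ip{w,f}-\mathrm I(w;f)\le\eta\,\Phi(P)+\frac{\log^2n}{n}.
\]
By the minimax theorem there is $\hat w\in\cW$ such that $\log\sum_{w'}\pi(w')e^{\eta\ip{w',f}}\le\eta\ip{\hat w,f}+\log^2(n)/n$ for all $f\in\cF$. In round $t$, predict this $\hat w$ for $\pi(w)\propto e^{\eta\ip{w,X_{t-1}}}$. The left sides telescope, and $R_n\le3s+(d\log(5n^2)+\log^2n)/\eta$.
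\end{proof}

\subsection{A matching lower bound}
The factor $d$ came from a crude count of the points in a net. Nevertheless, it cannot be improved.

\begin{thm}\label{thm:lower}
For every sufficiently large $d$ there are compact convex sets $\cW,\cF\subset\R^d$ such that, for all $n\ge2$,
\[
V_n\gtrsim\min\{n,\ d/\log d\},
\]
while FTL has $\E R_n\lesssim\log^9(dn)$ under every distribution on $\cF$.
\end{thm}

The adversary will reveal a random binary string one bit at a time. The learner proposes a string, and pays if its proposal is too short or wrong. Errors are made expensive, so that under a fixed distribution only one string of each length is worth proposing. A convex correction to the loss then gives a fast rate among these strings. To keep the dimension nearly linear in the length, we detect errors with a code on every dyadic interval. This device is borrowed from the construction of Evans, Klugerman and Schulman for the tree codes of \citet{Sch96}.

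\begin{proof}
\emph{The game.} Let $m=2^b$. We use binary strings $v$ of length $|v|\in\{0,\dots,m-1\}$, with positions numbered from $0$, and write $v_J$ for the restriction of $v$ to a set of positions $J$. The letters $I,J$ range over the $m-1$ dyadic subintervals of $\{0,\dots,m-1\}$ with at least two elements. The left and right halves of $I$ are $I^-$ and $I^+$. Put
\[
B_I=\{v:|v|\in I^+\}.
\]
By the binary expansion of $|v|$, the intervals $I^-$ with $v\in B_I$ partition the positions of $v$. There are at most $b$ of them.

By the Gilbert--Varshamov bound, the strings in $\{0,1\}^{J^-}$ have binary codewords of length $O(|J|)$ at relative Hamming distance at least $1/4$ from each other. Let $\rho_J$ be four times this distance, so that $\rho_J\in[1,4]$ on distinct strings. For $\sigma\in\{0,1\}^{I^-}$ define
\[
c_I(\sigma,v)=\sum_{\substack{J=I\text{ or }J\subseteq I^-\\ v\in B_J}}\rho_J(\sigma_{J^-},v_{J^-}),
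\qquad A_{I,\sigma}=\{v:c_I(\sigma,v)>0\}.
\]
Then $v\in A_{I,\sigma}$ if and only if $|v|\in I$ and $v$ disagrees with $\sigma$ at a position where both are defined. On this set, $1\le c_I(\sigma,v)\le4b$.

An \emph{action} is a probability distribution $a$ on strings. Put
\[
p_I=a\{u:|u|\in I^-\},\qquad p_{I,\sigma}=a\{u\in B_I:u_{I^-}=\sigma\},\qquad \phi_k(p)=(28k+1)p+p^{1+1/b},
\]
and note that $28k+1\le\phi_k'\le28k+3$ on $[0,1]$. The loss of $a$ on $v$ is
\begin{equation}\label{eq:loss}
\ell_a(v)=\sum_I\one{v\in B_I}\,\phi_0(p_I)+\sum_{I,\sigma}c_I(\sigma,v)\,\phi_{\log_2|I|}(p_{I,\sigma}).
\end{equation}
For fixed $u$, each $J$ occurs at most once in $\sum_{I:u\in B_I}c_I(u_{I^-},v)$, so this sum is at most $4b$. Also, at most one $I$ has $|u|\in I^-$ and $v\in B_I$. It follows that $0\le\ell_a\le R:=130b^2$.

Let $z(v)$ list, for every $J$, the indicator $\one{v\in B_J}$ and the codeword of $v_{J^-}$, the latter replaced by zero if $v\notin B_J$. This vector has dimension $O(mb)$. Hamming distance is affine in each binary argument, so $\ell_a(v)=\ip{w_a,z(v)}$ for a vector $w_a$ that is continuous in $a$. Let $\cW$ be the convex hull of the vectors $w_a$, and $\cF$ that of the vectors $-z(v)$. We can fit these sets in $\R^d$ with $m\gtrsim d/\log d$.

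\emph{Adversarial data.} Draw a uniform string of length $m-1$. In round $t<m$ present its prefix of length $t$. Afterwards present the empty string, on which all losses vanish. The action concentrated on the full string has zero loss throughout.

For the learner, keep only the linear part of each $\phi_k$ and consider a string $u$ in the support of its action in round $t<m$. If $|u|<t$, the first sum in \eqref{eq:loss} charges it $1$. Otherwise it disagrees with the new bit with probability $1/2$, and then the second sum charges it at least $29$. The expected loss is therefore at least $1$, and $V_n\ge\min\{n,m-1\}$.

\emph{Stochastic data: discarding strings.} Let $P$ be a distribution on strings and $P_t$ the empirical distribution of $t$ draws. We also use $P$ and $P_t$ for the corresponding expectations. Call $(I,\sigma)$ \emph{cheap} if $P(A_{I,\sigma})<P(B_I)/2$. Since $A_{I,\sigma}\cup A_{I,\sigma'}\supseteq B_I$ for $\sigma\ne\sigma'$, each $I$ belongs to at most one cheap pair. Call a string $u$ \emph{admissible} if $(I,u_{I^-})$ is cheap whenever $u\in B_I$. Call an action admissible if it is supported on admissible strings.

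For fixed $I$, the sets $A_{I,\sigma}$ have at most $N+1$ traces on any $N$ strings. Indeed, among the strings with length in $I$, those outside $A_{I,\sigma}$ restrict on $I^-$ to prefixes of $\sigma$, and the longest such prefix determines them all. We apply the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{BBL05}. For $\gamma=C\log(mt)/t$ with a large universal $C$, they show that with probability at least $1-1/(2t)$,
\begin{equation}\label{eq:vc}
P(D)\le2P_t(D)+\gamma\quad\text{and}\quad P_t(D)\le2P(D)+\gamma
\end{equation}
for all sets $D$ of the form $A_{I,\sigma}$ or $B_I$.

Suppose that $a$ gives mass $\delta$ to an inadmissible string $u$. Let $I$ be the largest interval witnessing this, and put $\sigma=u_{I^-}$, $A=A_{I,\sigma}$, $B=B_I$ and $k=\log_2|I|$. Obtain $a'$ by moving this mass to the prefix of $u$ of length $\max I^-$. The terms of \eqref{eq:loss} change as follows.
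\begin{itemize}
\item $p_I$ increases, which costs at most $3\delta$ on $B$ and nothing elsewhere.
\item $p_{I,\sigma}$ decreases, which saves at least $(28k+1)\delta\,c_I(\sigma,v)$.
\item $p_{J,\sigma_{J^-}}$ increases for the intervals $J\subseteq I^-$ that contain $\max I^-$. Their left halves are disjoint, so their functions $c_J(\sigma_{J^-},v)$ sum to at most $c_I(\sigma,v)$. This costs at most $(28(k-1)+3)\delta\,c_I(\sigma,v)$.
\item Some terms indexed by $J\subseteq I^+$ decrease. These terms vanish outside $B$.
\end{itemize}
No other term changes. Hence, pointwise,
\[
\delta\,(26\,\mathbb I_A-3\,\mathbb I_B)\le\ell_a-\ell_{a'}\le\delta R\,\mathbb I_{A\cup B}.
\]
As $P(B)\le2P(A)$, we get $0\le P(\ell_a-\ell_{a'})\le3R\delta P(A)$. On the event \eqref{eq:vc} we also get $P_t(\ell_a-\ell_{a'})\ge\delta(P(A)-16\gamma)$.

If the shortened string is still inadmissible, its largest witness lies in $I^-$. So each unit of mass is moved at most $b$ times before we reach an admissible action $\bar a$. Summing over the moves, on the event \eqref{eq:vc},
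\begin{equation}\label{eq:trunc}
P_t(\ell_a-\ell_{\bar a})\ge\frac{P(\ell_a-\ell_{\bar a})}{3R}-16b\gamma .
\end{equation}
Since the moves never increase $P\ell_a$, this expected loss has an admissible minimizer $a^*$.

\emph{Stochastic data: admissible actions.} On admissible actions, \eqref{eq:loss} reduces to a sum $\sum_jc_j(v)\phi_{k_j}(p_j)$ of at most $2m$ terms, indexed by the intervals and the cheap pairs. Here $0\le c_j\le4b$, each $p_j$ is linear in the action, and $\sum_jp_j=b$. Write $p_j$ and $p_j^*$ for the values at $\bar a$ and $a^*$. Put $\Delta_j=|p_j-p_j^*|$ and $M_j=\max\{p_j,p_j^*\}^{1-1/b}$. Because $p^{1-1/b}\le2p+2/m$, we have $\sum_j\Delta_j\le\sum_jM_j\lesssim b$.

First-order optimality of $a^*$ and the bound $\phi_k''(p)\ge p^{1/b-1}/b$ give
\[
P(\ell_{\bar a}-\ell_{a^*})\ge\sum_j\frac{(Pc_j)\Delta_j^2}{2bM_j},
\]
where terms with $M_j=0$ are omitted. By Bernstein's inequality, with probability at least $1-1/(2t)$ we have $|(P-P_t)c_j|\lesssim\sqrt{b\gamma Pc_j}+b\gamma$ for all $j$. Since each $\phi_{k_j}$ is $O(b)$-Lipschitz, on this event
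\[
(\tfrac12P-P_t)(\ell_{\bar a}-\ell_{a^*})
\le\sum_j\Bigl(O(b)\bigl(\sqrt{b\gamma Pc_j}+b\gamma\bigr)\Delta_j-\frac{(Pc_j)\Delta_j^2}{4bM_j}\Bigr)
\lesssim b^4\gamma\sum_jM_j\lesssim b^5\gamma .
\]
Adding \eqref{eq:trunc}, with probability at least $1-1/t$ every action satisfies
\[
\frac{P(\ell_a-\ell_{a^*})}{3R}-P_t(\ell_a-\ell_{a^*})\lesssim b^5\gamma .
\]
The left side is always at most $2R$. Thus $\psi_t\lesssim b^5\log(mt)/t$ in Proposition~\ref{prop:ftl}, with $\Lambda=3R$.

A general random element of $\cF$ is the conditional expectation of $-z(v)$ for a random string $v$. The maximum that defines $\psi_t$ is convex in the gains, so the same bound holds for every distribution on $\cF$. We conclude that $\E R_n\lesssim b^7\log(mn)\log n$.
\end{proof}

\section{Norm balls and the growth condition}
Appending a constant coordinate to the gains of Theorem~\ref{thm:lower}, and a zero coordinate to the predictions, keeps all averages away from zero without changing the game. So the growth condition alone does not reduce the ratio. The situation changes when $\cF$ is a ball, because a stochastic source can then add noise in any direction without changing its mean.

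\subsection{Restarting around the leader}
\begin{thm}\label{thm:growthupper}
Let $\cF$ be the unit ball of any norm on $\R^d$ and let $0<L\le1/2$. For every $\cW$,
\[
V_n(L)\lesssim d^{1/3}\log(n)\,S_n(L).
\]
\end{thm}

Both sides scale linearly with $\cW$. We therefore assume in this subsection that $S_n(L)<1$, and prove $V_n(L)\lesssim d^{1/3}\log n$.

Fix an integer $1\le t\le n$ and a vector $\theta$ with $\|\theta\|\ge Lt$. Choose a functional of dual norm one whose value at $\theta$ is $\|\theta\|$, and let $E$ be its kernel. Every point of $\theta+E$ has norm at least $Lt$, so the stochastic guarantee can be used on this whole hyperplane. For $y\in E$ put $\Psi(y)=\Phi(\theta+y)-\Phi(\theta)$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:smooth}
The diameter of $\cW$ in the dual norm is $O(L+n^{-1/2})$. Moreover, for all $y,y_1,\dots,y_N\in E$,
\begin{equation}\label{eq:smooth}
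\E\Psi\Bigl(y+\sum_{i=1}^N\eps_iy_i\Bigr)\le\Psi(y)+1+\frac{N+72\sum_i\|y_i\|^2}{t}.
\end{equation}
\end{lemma}

The main step is to show that the regret on a sufficiently deep cap of $\cW$ is smaller than its depth.

\begin{prop}\label{prop:cap}
There is a universal constant $C$ with the following property. Let $k\ge Cd^{1/3}$ and $\cC=\{w\in\cW:\ip{w,\theta}\ge\Phi(\theta)-k\}$. Then some strategy with predictions in $\cC$ has regret at most $k/2$ against $\cC$ on every sequence of at most $t$ gains from $\cF$.
\end{prop}

The proof bounds correlations by mutual information, as in \citet{RV16}. We give an observer a few noisy measurements of the best point in hindsight. Curvature makes these enough to locate the point in the directions that matter, while they reveal little about future gains.

\begin{proof}
The minimax regret on $\cC$ over $t$ rounds is at most $2\sup\E\max_{w\in\cC}\sum_{i\le t}\eps_i\ip{w,x_i}$, where the supremum is over all $x_i\in\cF$ that are functions of $\eps_1,\dots,\eps_{i-1}$ \citep{RST15}. Shorter sequences can be padded with zeros. It suffices to bound this expectation by $O(\delta k)$ whenever $0<\delta\le1/2$ and $k^3\ge d/\delta^8$, and then to choose a small constant $\delta$. Note that $\sqrt k\le\delta k$.

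\emph{Reductions.} Each $x_i$ is the sum of a vector in $E$ of norm at most $2$ and a multiple of $\theta$ of norm at most $1$. By Lemma~\ref{lem:smooth}, $\ip{w,\theta/\|\theta\|}$ varies on $\cC$ by
\[
O\bigl(\min\{k/(Lt),\,L+t^{-1/2}\}\bigr)=O\bigl(\sqrt{k/t}\bigr).
\]
So the multiples of $\theta$ contribute $O(\sqrt k)$. We may thus assume that $x_i\in E$ and $\|x_i\|\le1$. Let $\Gamma$ denote the expectation to be bounded. By the definition of $\cC$,
\begin{equation}\label{eq:cap}
\ip{w,y}\le\Psi(y)+k\qquad(w\in\cC,\ y\in E).
\end{equation}
Applying \eqref{eq:smooth} to one increment of $\lambda\sum_i\eps_ix_i$ at a time gives $\lambda\Gamma\le k+2t+72\lambda^2$ for all $\lambda>0$. Hence $\Gamma\lesssim\sqrt{k+t}$, which suffices if $t\le\delta^2k^2$. From now on $t>\delta^2k^2$. In particular, $t\ge k$ and $kt\ge d$.

\emph{Curvature of the cap.} Let $\varphi(w)=\sup_{y\in E}(\ip{w,y}-\Psi(y))$. This function is convex, and $0\le\varphi\le k$ on $\cC$. Given $\bar w\in\cC$, choose $y$ within $1$ of the supremum defining $\varphi(\bar w)$. Then $\Psi(y-z)\ge\Psi(y)-\ip{\bar w,z}-1$ for all $z\in E$. Together with \eqref{eq:smooth} for $N=1$, this gives
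\[
\Psi(y+z)\le\Psi(y)+\ip{\bar w,z}+5+144\|z\|^2/t .
\]
Use $y+z$ in the definition of $\varphi(w)$, and optimize over the multiples $z$ of a vector $x\in E$ with $\|x\|\le1$. The result is
\begin{equation}\label{eq:curv}
\varphi(w)\ge\varphi(\bar w)+\ip{w-\bar w,y}+\frac{t}{576}\ip{w-\bar w,x}^2-6 .
\end{equation}
Averaging this over two points $w,w'\in\cC$ with midpoint $\bar w$ shows that $|\ip{w-w',x}|\lesssim\sqrt{k/t}$.

\emph{Covering the cap.} By John's theorem, $E$ has a Euclidean structure whose unit ball contains $\cF\cap E$ and whose identity operator is a positive combination of the operators $xx^\top$ at contact points $x$. By \citet[Theorem~3.1]{BSS12}, one can reweight at most $4\dim E$ of these terms so that their sum lies between the identity and nine times the identity. We obtain at most $4d$ vectors $y_j\in E$ with $\sum_j\|y_j\|^2\le9d$ and
\[
|\ip{w,x}|\le[w]:=\Bigl(\sum_j\ip{w,y_j}^2\Bigr)^{1/2}\qquad(x\in\cF\cap E).
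\]
Let $g_j$ be independent standard Gaussians. Conditioning on their absolute values, \eqref{eq:smooth} and \eqref{eq:cap} give
\[
\lambda\,\E\max_{w\in\cC}\sum_jg_j\ip{w,y_j}\le k+1+(4d+648d\lambda^2)/t .
\]
Taking $\lambda=\sqrt{kt/d}$ bounds the expectation by $O(\sqrt{kd/t})$. By Sudakov's inequality, $\cC$ has a net in the seminorm $[\cdot]$ of radius $r=\delta k/\sqrt t$, whose size has logarithm $O(kd/(tr^2))=O(d/(\delta^2k))$. Let $w^*$, a function of $\eps=(\eps_1,\dots,\eps_t)$, attain the maximum in $\Gamma$. Let $Z$ be a nearest net point to $w^*$.

\emph{Side information.} Fix $w^0\in\cC$ and put $Y_i=\ip{w^*-w^0,x_i}$. Then $\Gamma=\sum_i\E\eps_iY_i$ and $|Y_i|\lesssim\sqrt{k/t}$. Independently with probability $q=\delta^4k/t$, let $O_i$ be $Y_i$ plus independent Gaussian noise of variance $1/t$. Otherwise let $O_i$ be a blank symbol. Let $\cG_i$ be generated by $(O_j,\eps_j)_{j\le i}$, and put
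\[
\bar w_i=\E[w^*\mid\cG_i],\quad v_i=\Var(Y_i\mid\cG_{i-1}),\quad
\beta_i=\E[\eps_i\mid\cG_{i-1}],\quad\beta_i'=\E[\eps_i\mid\cG_{i-1},Z].
\]

Condition on $\cG_{i-1}$ and on $O_i$ not being blank. The mean squared error in estimating $Y_i$ from $O_i$ is at most $1/t$, so the resulting conditional mean of $Y_i$ has variance at least $v_i-1/t$. Apply \eqref{eq:curv} to the corresponding conditional mean of $w^*$. Further conditioning can only increase the expectation of $\varphi$, and so
\[
\E\varphi(\bar w_i)-\E\varphi(\bar w_{i-1})\ge q\,(t\,\E v_i/576-7).
\]
The left sides sum to at most $k$. Therefore
\begin{equation}\label{eq:var}
\sum_i\E v_i\le576\bigl(k/(qt)+7\bigr)\lesssim\delta^{-4}.
\end{equation}

Next, reveal $O_1,\eps_1,O_2,\eps_2,\dots$ in this order. The chain rule, the capacity bound for a Gaussian channel and Pinsker's inequality give
\begin{align*}
t\log2&=\sum_i\bigl(\mathrm I(\eps;O_i\mid\cG_{i-1})+\Ent(\eps_i\mid\cG_{i-1},O_i)\bigr)\\
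&\le\sum_i\bigl(\tfrac q2\E\log(1+tv_i)+\log2-\tfrac12\E\beta_i^2\bigr).
\end{align*}
By Jensen's inequality and \eqref{eq:var}, $\sum_i\E\beta_i^2\le qt\log(1+\sum_i\E v_i)\lesssim\delta^2k$. Pinsker's inequality and the chain rule also give
\[
\sum_i\E(\beta_i'-\beta_i)^2\le2\sum_i\mathrm I(Z;\eps_i\mid\cG_{i-1})\le2\Ent(Z)\lesssim d/(\delta^2k).
\]

\emph{Bounding $\Gamma$.} Write $\eps_i=\beta_i+(\beta_i'-\beta_i)+(\eps_i-\beta_i')$ and apply the Cauchy--Schwarz inequality to each part. First,
\[
\sum_i\E\beta_iY_i\lesssim\sqrt{\delta^2k}\,\sqrt k=\delta k .
\]
Second, $\beta_i'-\beta_i$ is centered given $\cG_{i-1}$, so
\[
\sum_i\E(\beta_i'-\beta_i)Y_i\le\Bigl(\sum_i\E(\beta_i'-\beta_i)^2\sum_i\E v_i\Bigr)^{1/2}\lesssim\sqrt{\frac{d}{\delta^6k}}\le\delta k .
\]
This is the step that determines the exponent $1/3$. Third, let $\tilde w_i=\E[w^*\mid\cG_i,Z]$. Orthogonality of martingale increments gives $\sum_i\E\,[\tilde w_i-\tilde w_{i-1}]^2\le r^2$, where the brackets denote the seminorm above. Hence
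\[
\sum_i\E(\eps_i-\beta_i')Y_i=\sum_i\E(\eps_i-\beta_i')\ip{\tilde w_i-\tilde w_{i-1},x_i}\le r\sqrt t=\delta k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growthupper}]
Let $D=O(1)$ be the diameter of $\cW$ in the dual norm, and take $k=\max\{Cd^{1/3},2D\}$. Predict arbitrarily in the first round, at a cost of at most $D$. Divide the remaining rounds into phases. A phase that starts after round $t$ runs the strategy of Proposition~\ref{prop:cap} with $\theta=X_t$. It ends after the first round $t'$ such that $t'=2t$, or $t'=n$, or $\cC$ contains no leader.

Let $w'$ maximize $\ip{w,X_{t'}}$ over $\cC$. The cap contained a leader after round $t'-1$, so $\ip{w',X_{t'}}\ge\Phi(X_{t'})-D$. The learner gains at least $\ip{w',X_{t'}-X_t}-k/2$ during the phase. The contribution of the phase to $R_n$ is therefore
\[
\Phi(X_{t'})-\Phi(X_t)-\sum_{t<i\le t'}\ip{w_i,f_i}\le D+k/2-\bigl(\Phi(X_t)-\ip{w',X_t}\bigr).
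\]
This is always at most $k$. If $\cC$ contains no leader after round $t'$, the constraint defining $\cC$ is tight at $w'$. Otherwise $w'$ would be a local, and hence a global, maximizer over $\cW$. Such a phase contributes at most $D-k/2\le0$. There are at most $1+\log_2n$ other phases, so $R_n\lesssim k\log n$.
\end{proof}

\subsection{A perturbation of the Euclidean ball}
Our last result shows that the exponent in Theorem~\ref{thm:growthupper} is the right one.

\begin{thm}\label{thm:growthlower}
For every sufficiently large $d$ and every $n\ge d^2$, there are a norm and a convex body $\cW$, in dimension at most $d$, such that
\[
V_n(1/2)\gtrsim d^{2/3},
\]
while FTL has $\E R_n\lesssim d^{1/3}\sqrt{\log d}\,\log n$ under every distribution on the unit ball whose mean has norm at least $1/2$.
\end{thm}

We place a bump on the Euclidean ball for each node of a binary tree. An adversary can steer the cumulative gain toward a leaf. In contrast, any fixed noise distribution is affected by only polynomially many of the bumps.

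\begin{proof}
\emph{The tree.} Let $K=\lceil100\sqrt m\rceil$, where $m$ is the largest integer for which $mK+1\le d$. Then $m$ is of order $d^{2/3}$ and $n\ge m^3$. The nodes are the binary strings of length at most $m$, and the root is the empty string. Give each other node $v$ a unit vector $g_v\in\{\pm K^{-1/2}\}^K$. For $\theta=(\theta_1,\dots,\theta_m)\in(\R^K)^m$ put
\[
H_u(\theta)=\sum_{v}\Bigl(\ip{g_v,\theta_{|v|}}-\frac1K\sum_{j=1}^K\log\cosh\bigl(\sqrt K\theta_{|v|,j}\bigr)-\frac7K\Bigr),
\qquad H=\max_uH_u ,
\]
where $v$ ranges over the non-empty prefixes of $u$. Each $H_u$ is concave, the eigenvalues of its Hessian are at least $-1$, and each block of its gradient has length at most $2$. Also $0\le H\le m$ and $H(0)=0$. Since $0\le z\tanh z-\log\cosh z\le\log2$,
\begin{equation}\label{eq:radial}
|H_u(\theta)-\ip{\theta,\nabla H_u(\theta)}|\le m .
\end{equation}
In particular, $\rho\mapsto\rho H_u(y/\rho)$ is $m$-Lipschitz on $(0,\infty)$ for every $y$, and the same holds for $H$. In the appendix we prove the following by a random choice.

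\begin{lemma}\label{lem:tree}
The vectors $g_v$ can be chosen so that $\sum_{|u|<m}2^{-|u|}|g_{u1}-g_{u0}|^2\ge m$ and
\[
\E H(\theta+Y)-H(\theta)\lesssim(\sigma+\sigma^2)\sqrt{\log K}+\frac{\log K}{K}
\]
for every $\theta$ and every centered Gaussian vector $Y$ with independent blocks and $\E|Y|^2=\sigma^2$.
\end{lemma}

\emph{The game.} Write $x=(x_0,x')\in\R\times(\R^K)^m$ with $x'=(x_1,\dots,x_m)$, and let $N=n/m$. Define $\Phi(0)=0$ and
\[
\|x\|=\sqrt m\,|x_0|+\sum_{i=1}^m|x_i|,\qquad
\Phi(x)=|x|+\frac{|x|}{2N}H\Bigl(\frac{\sqrt N x'}{|x|}\Bigr).
\]
Then $|x|\le\|x\|\le\sqrt{2m}\,|x|$. The function $\Phi$ is the maximum over $u$ of $|x|h(x/|x|)$, where $h(\omega)=1+H_u(\sqrt N\omega')/(2N)$. With $\omega=x/|x|$ and $\Pi$ the orthogonal projection onto $\omega^\perp$, the Hessian of this function is
\[
|x|^{-1}\bigl(\Pi\,\nabla^2h(\omega)\,\Pi+(h(\omega)-\ip{\omega,\nabla h(\omega)})\,\Pi\bigr).
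\]
The eigenvalues of $\nabla^2h$ are at least $-1/2$. By \eqref{eq:radial}, the scalar coefficient is at least $1-m/(2N)\ge1/2$. So $\Phi$ is convex on segments that avoid the origin, and by continuity it is convex everywhere. Being positively homogeneous, it is the support function of a convex body $\cW$. This body lies between the Euclidean balls of radii $1$ and $1+m/(2N)$.

\emph{Adversarial data.} Start at the root and play $m$ phases of $\lfloor n/m\rfloor$ rounds. Every gain has zeroth coordinate $1/(2\sqrt m)$. In phase $i$, at node $u$, its $i$th block is $\eps_t(g_{u1}-g_{u0})/4$ and its other blocks vanish. Let $Z_i$ be the sum of the signs in the phase. Move to $u1$ if $Z_i>0$, to $u0$ if $Z_i<0$, and to a uniformly chosen child if $Z_i=0$. In any leftover rounds, only the zeroth coordinate is nonzero.

These gains lie in the unit ball and satisfy $\|X_t\|\ge t/2$. Their conditional mean is always $(1/(2\sqrt m),0)$, so every strategy gains at most $r=n/(2\sqrt m)$ in expectation.

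Let $\theta=\sqrt NX_n'/r=2X_n'/\sqrt n$, so that $\E|\theta|^2\le1$. In phase $i$, the vector of the chosen child has inner product $|Z_i|\,|g_{u1}-g_{u0}|^2/(4\sqrt n)$ with $\theta_i$. The node $u$ is uniform at its depth and independent of $Z_i$, and $\E|Z_i|\ge\sqrt{n/(4m)}$. Evaluating $H_u$ at the final leaf, and using Lemma~\ref{lem:tree} and $\log\cosh z\le z^2/2$, we find
\[
\E H(\theta)\ge\sqrt m/8-1/2-7m/K\gtrsim\sqrt m .
\]
By \eqref{eq:radial}, $\rho\mapsto\rho+\rho H(\sqrt NX_n'/\rho)/(2N)$ is increasing. Since $|X_n|\ge r$, it follows that $\Phi(X_n)\ge r+rH(\theta)/(2N)=r+\sqrt m\,H(\theta)/4$. Thus $V_n(1/2)\gtrsim m$.

\emph{Stochastic data.} Let the mean $\mu$ satisfy $\|\mu\|\ge1/2$, so that $\rho:=|\mu|\in[1/\sqrt{8m},1]$. Apply Proposition~\ref{prop:ftl} with $\Lambda=2$. Symmetrization and Jensen's inequality give
\[
2\psi_t=\E\Phi(2X_t/t-\mu)-\Phi(\mu)\le\E\Phi\Bigl(\mu+\frac6t\sum_{j\le t}\zeta_jf_j\Bigr)-\Phi(\mu),
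\]
where the $\zeta_j$ are independent standard Gaussians.

For $x\in\cF$, the Cauchy--Schwarz inequality shows that $xx^\top$ is dominated by the block diagonal matrix with blocks $x_ix_i^\top/|x_i|$, $0\le i\le m$ (zero when $x_i=0$). Its trace is at most $1$. Enlarging a Gaussian covariance can only increase the expectation of a convex function. After conditioning on the gains, it is therefore enough to bound $\E\Phi(\mu+\xi)-\Phi(\mu)$ for a centered Gaussian $\xi$ with independent blocks and $\E|\xi|^2\le36/t$.

Put $\theta=\sqrt N\mu'/\rho$ and $Y=\sqrt N\xi'/\rho$. By \eqref{eq:radial} and Lemma~\ref{lem:tree},
\begin{align*}
\E\Phi(\mu+\xi)-\Phi(\mu)
&\le\frac{\E|\xi|^2}{2\rho}+\frac{m\,\E|\xi|}{2N}+\frac{\rho}{2N}\bigl(\E H(\theta+Y)-H(\theta)\bigr)\\
&\lesssim\frac{\sqrt m}{t}+\frac{m^2}{n\sqrt t}+\Bigl(\frac1{\sqrt{Nt}}+\frac1{\rho t}\Bigr)\sqrt{\log K}+\frac{\log K}{NK}.
\end{align*}
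For $t\le n$ and $n\ge m^3$, this gives $\psi_t\lesssim\sqrt{m\log m}/t+\sqrt m\log(m)/n$. The first round costs $O(1)$, so $\E R_n\lesssim\sqrt{m\log m}\,\log n$.
\end{proof}

\section{Conclusion}
Whenever the geometry of a linear prediction problem allows a fast rate on all i.i.d.\ data, it allows the same rate against an adversary, up to logarithms and a factor depending on the dimension. This factor is $d$ in general and $d^{1/3}$ for norm balls under the growth condition, and neither exponent can be lowered. We have not optimized the logarithms, and the strategies behind our upper bounds are not computationally efficient. It remains open whether the $d^{1/3}$ guarantee can be attained in polynomial time.

\appendix
\section{Appendix: Technical results}
\subsection{Proof of Lemma~\ref{lem:info}}
We first prove a bound for two distributions $Q_\pm=(1\pm r)P$, where $r$ is a function on $\cF$ with $|r|\le1$ and $\E_Pr=0$. With $\chi=\E_Pr^2$, the claim is
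\begin{equation}\label{eq:mid}
\tfrac12\Phi(Q_+)+\tfrac12\Phi(Q_-)-\Phi(P)\lesssim s\,(\chi+\log(n)/n).
\end{equation}
Put $P_a=(1+ar)P$, $g(a)=\Phi(P_a)$ and $\Delta_hg(a)=g(a+h)+g(a-h)-2g(a)$. Since $g$ is convex, $\Delta_hg(a)$ is nondecreasing in $h\ge0$.

Let $b=1-|a|>0$, and suppose that $h\le b/2$ and $8n\chi h^2\le b$. The function $r'=2hr/(1+ar)$ satisfies $|r'|\le1$, $\E_{P_a}r'=0$ and $\E_{P_a}r'^2\le1/(2n)$. Draw $f_1,\dots,f_n$ from $P_a$ and set
\[
\xi=\operatorname{Im}\prod_{j=1}^n\Bigl(\sqrt{1-r'(f_j)^2}+\mathrm i\,r'(f_j)\Bigr)\in[-1,1].
\]
Each factor has a real mean $\kappa\in[1-1/(2n),1]$. Hence $\E\xi=0$ and $\E[\xi X_n/n]=2h\kappa^{n-1}\E_P[r(f)f]$, where $\kappa^{n-1}\ge1/2$. Apply Jensen's inequality to $\Phi(X_n/n)$ under each of the densities $1\pm\xi$, and add the results. By \eqref{eq:hyp} we get $\Delta_hg(a)\le2s/n$.

For an arbitrary step $h'\le b/2$, take $j=\lceil2+2\sqrt{nb\chi}\rceil$ and $h=h'/j$. The preceding bound applies at all the points $a+ih$ with $|i|<j$, since $1-|a+ih|\ge b/2$. Therefore
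\[
\Delta_{h'}g(a)=\sum_{|i|<j}(j-|i|)\Delta_hg(a+ih)\le2j^2s/n\lesssim s\,(b\chi+1/n).
\]
The same estimate holds for $G(a)=(g(a)+g(-a))/2$. Let $a_j=1-2^{-j}$ and $D_j=G(a_{j+1})-G(a_j)$. Then $D_0=\frac12\Delta_{1/2}G(0)$. For $j\ge1$ and $h=2^{-j-1}$,
\[
D_j-\tfrac12D_{j-1}=\Delta_hG(a_j)+\tfrac12\Delta_hG(a_j-h)\lesssim s\,(2^{-j}\chi+1/n).
\]
Summing gives $G(a_J)-G(0)\lesssim s(\chi+J/n)$. For $J=\lceil2\log_2n\rceil$, \eqref{eq:contam} gives $G(1)-G(a_J)\le2s/n$. This proves \eqref{eq:mid}.

Now let $P$ be the law of $f$ and let $Q$ be its conditional law given $w$, so that $\E\ip{w,f}\le\E\Phi(Q)$. Let $Q_j$ be the average of $2^j$ independent copies of the random distribution $Q$. In \eqref{eq:mid} we have $\chi\le2\Ent(P)-\Ent(Q_+)-\Ent(Q_-)$, because $(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$. Applying \eqref{eq:mid} to two independent copies of $Q_j$ thus gives
\[
\E\Phi(Q_j)-\E\Phi(Q_{j+1})\lesssim s\bigl(\E\Ent(Q_{j+1})-\E\Ent(Q_j)+\log(n)/n\bigr).
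\]
Sum over $j<J=\lceil\log_2n\rceil$. The entropy differences add up to at most $\Ent(P)-\E\Ent(Q)=\mathrm I(w;f)$. Finally, the mean of $Q_J$ is a conditional expectation of the average of $2^J\ge n$ independent draws from $P$. That average is in turn a conditional expectation of the average of $n$ of them. Jensen's inequality and \eqref{eq:hyp} give $\E\Phi(Q_J)\le\Phi(P)+s/n$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}
Let $\|x\|=1$, $D=\Phi(x)+\Phi(-x)$ and $L'=\max\{L,1/(2\sqrt n)\}\le1/2$. Consider the two distributions on $\{x,-x\}$ with means $\pm L'x$. Their relative entropy is at most $3L'^2$. By Pinsker's inequality, the laws of the first $T=\lfloor1/(4L'^2)\rfloor\le n$ gains are within $2/3$ in total variation. For every $w$, the two nonnegative numbers $\Phi(\pm L'x)\mp L'\ip{w,x}$ sum to $L'D$. Adding \eqref{eq:split} for the two distributions gives $TL'D/3\le2$. Hence $D\lesssim L'$, which is the first claim.

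Next we show that
\begin{equation}\label{eq:base}
\E\Phi\Bigl(\vartheta+\sum_{i=1}^n\eps_ix_i\Bigr)\le\Phi(\vartheta)+1\qquad\text{if }\|\vartheta\|\ge Ln\text{ and all }\|x_i\|\le1/6 .
\end{equation}
By subadditivity, $\Phi(\lambda\vartheta+y)-\lambda\Phi(\vartheta)$ is nonincreasing in $\lambda\ge0$, so we may assume $\|\vartheta\|=Ln$. Let $P$ be the law of $\vartheta/n\pm3x_i$, with a uniform sign and a uniform index. It is supported on $\cF$ and its mean has norm $L$. The sum of $n$ draws has the law of $\vartheta+3\sum_i\eps_i|Z_i|x_i$, where $Z_i$ is the signed count of the index $i$ and the signs $\eps_i$ are independent of the counts. An index is drawn exactly once with probability at least $1/e$, so $3\E|Z_i|\ge1$. Jensen's inequality and \eqref{eq:split} give \eqref{eq:base}.

To prove \eqref{eq:smooth} for $t=n$, replace each nonzero $y_i$ by $\lceil72\|y_i\|^2\rceil$ copies of $y_i/(6\|y_i\|)$ with independent signs. By the inequalities of Khintchine and Jensen, this can only increase the left side. Split the copies into groups of $n$, padding with zeros, and apply \eqref{eq:base} to one group at a time. This is allowed because all partial sums stay in $\theta+E$. The number of groups is at most $1+(N+72\sum_i\|y_i\|^2)/n$, as required.

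For $t<n$, apply this case to the vectors $\theta,y,y_i$ multiplied by $n/t$. By homogeneity, the increment of $\Psi$ is at most $t/n+Nt/n^2+72\sum_i\|y_i\|^2/t$, which implies \eqref{eq:smooth}. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}
It suffices to treat $\sigma\le1$. Otherwise, write $Y$ as a sum of $\lceil\sigma^2\rceil$ i.i.d.\ Gaussian vectors and add them one at a time.

For $z\in\R^K$ and a centered Gaussian vector $U\in\R^K$ with $\E|U|^2\le1$, consider the function
\[
h(g)=\E\prod_{j=1}^K\Bigl(1+\sqrt Kg_j\tanh\bigl(\sqrt K(z_j+U_j)\bigr)\Bigr),\qquad g\in\{\pm K^{-1/2}\}^K .
\]
It is nonnegative and its average over $g$ is $1$. The family of these functions has a $1$-net $\cH$ in the supremum norm, consisting of members of the family, with $\log|\cH|\lesssim K^3$. To see this, first clip the coordinates of $z$ to $[-8^K,8^K]$. By Chebyshev's inequality, this changes $h$ by at most $2^K(4\cdot64^{-K}+Ke^{-8^K})\le1/2$. Next write $U=A\zeta$, where $\zeta$ is standard Gaussian and $A$ has Frobenius norm at most $1$. Then $h$ is $K2^K$-Lipschitz in each of $z$ and $A$, so a grid of mesh $e^{-O(K)}$ in the $K^2+K$ parameters suffices.

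Choose the $g_v$ independently and uniformly. The sum in the first claim of the lemma has mean $2m$ and is at most $4m$. So that claim holds with probability at least $1/3$.

Call a set $T$ of non-root nodes a \emph{subtree} if it contains all non-empty prefixes of its members. There are at most $4^j$ subtrees of size $j$. By Markov's inequality and a union bound, except with probability $\sum_{j\ge1}4^j(2/64)^j=1/7$ we have
\begin{equation}\label{eq:code}
\prod_{v\in T}\bigl(1+h_{|v|}(g_v)\bigr)\le|\cH|^m\,64^{|T|}
\quad\text{for all subtrees $T$ and all }h_1,\dots,h_m\in\cH .
\end{equation}
Fix vectors $g_v$ with both properties.

Given $\theta$ and $Y$, let $h_i\in\cH$ approximate the function associated with $(\theta_i,Y_i)$. Give a node $u$ the weight $\prod_v\bigl((1+h_{|v|}(g_v))/128\bigr)$, where $v$ ranges over its non-empty prefixes. Call $u$ a \emph{record} if none of its prefixes has a larger weight. The root is a record.

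Let $T$ consist of the non-empty prefixes of records. Adding the records one at a time partitions $T$ into path segments, each ending at a record. On each segment the factors of the weight have product at least $1$. So the left side of \eqref{eq:code} is at least $128^{|T|}$, and $|T|\le m\log_2|\cH|\lesssim mK^3$. The number $M$ of records therefore satisfies $\log(2M)\lesssim\log K$.

Let $\pi(u)$ be the longest prefix of $u$ that is a record. Its weight is at least that of $u$. Using the independence of the blocks and the identity $e^{\pm z}/\cosh z=1\pm\tanh z$, we obtain
\[
\E\exp\bigl(K(H_u-H_{\pi(u)})(\theta+Y)\bigr)\le(128e^{-7})^{|u|-|\pi(u)|}\le4^{-(|u|-|\pi(u)|)}.
\]
A record has at most $2^j$ descendants at distance $j$, so these expectations sum to at most $2M$. By Jensen's inequality,
\[
\E\max_u\,(H_u-H_{\pi(u)})(\theta+Y)\le\log(2M)/K .
\]
For a record $u$, concavity gives $H_u(\theta+Y)\le H(\theta)+\ip{\nabla H_u(\theta),Y}$. The last term is a centered Gaussian of variance at most $4\sigma^2$, so its expected maximum over the records is at most $2\sigma\sqrt{2\log M}$. Adding the two bounds proves the lemma. \qed

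\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2009)]{AABR09} J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.
\bibitem[Batson et~al.(2012)]{BSS12} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6), 2012.
\bibitem[Boucheron et~al.(2005)]{BBL05} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem[Flajolet and Jaillet(2014)]{FJ14} A.~Flajolet and P.~Jaillet. No-regret learnability for piecewise linear losses. arXiv:1411.5649, 2014.
\bibitem[Foster et~al.(2022)]{FRSS22} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. arXiv:2206.13063, 2022.
\bibitem[Gatmiry et~al.(2024)]{GSJ24} K.~Gatmiry, J.~Schneider, and S.~Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
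\bibitem[Huang et~al.(2017)]{HLGS17} R.~Huang, T.~Lattimore, A.~Gy\"orgy, and Cs.~Szepesv\'ari. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040, 2017.
\bibitem[James(1978)]{Jam78} R.~C. James. Nonreflexive spaces of type 2. \emph{Israel Journal of Mathematics}, 30, 1978.
\bibitem[Kerdreux et~al.(2021)]{KDP21} T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta. Projection-free optimization on uniformly convex sets. In \emph{AISTATS}, 2021.
\bibitem[Koolen et~al.(2016)]{KGE16} W.~M. Koolen, P.~Gr\"unwald, and T.~van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. arXiv:1605.06439, 2016.
\bibitem[Littlestone(1988)]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem[Molinaro(2020)]{Mol20} M.~Molinaro. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213, 2020.
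\bibitem[Pisier(1975)]{Pis75} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20, 1975.
\bibitem[Rakhlin et~al.(2015)]{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem[Russo and Van~Roy(2016)]{RV16} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem[Schulman(1996)]{Sch96} L.~J. Schulman. Coding for interactive communication. \emph{IEEE Transactions on Information Theory}, 42(6), 1996.
\bibitem[Srebro et~al.(2011)]{SST11} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. arXiv:1107.4080, 2011.
\bibitem[Tsuchiya and Ito(2024)]{TI24} T.~Tsuchiya and S.~Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. In \emph{NeurIPS}, 2024.
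\bibitem[van Erven et~al.(2015)]{EGMRW15} T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem[Vovk(1998)]{Vov98} V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56(2), 1998.
\end{thebibliography}
\end{document}
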